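\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\nmax}[1]{\|#1\|_{\max}}
\newcommand{\nsum}[1]{\|#1\|_{\mathrm{sum}}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\rank}{rank}

\title{An Extended Bregman--Kaczmarz Method with an Accelerated Greedy Rate for Combined Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

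\begin{document}
\maketitle

\begin{abstract}
A combined optimization problem selects, among the best fits to a possibly inconsistent linear system, the one that minimizes a strongly convex regularizer. Dong, Xiao, Yin and Yin proved that their adaptive block extended Bregman--Kaczmarz method gains a digit in $O(\bar K)$ iterations, where the condition number $\bar K$ is defined by the \emph{average} block residual. We give a method whose steps cost the same and which gains a digit in $O(N+\sqrt{NK})$ steps, up to logarithmic factors. Here $N$ is the number of steps in one pass over the matrix, and $K\le\bar K$ is defined by the \emph{largest} block residual. The method therefore accelerates the rate of greedy block selection, without computing the full residual at each step and without knowing $K$. On explicit $n\times n$ problems it needs $n\,\mathrm{polylog}(n)$ steps, where the adaptive method needs $\Omega(n^2)$ and the guarantee for accelerated coordinate descent is of order $n^{3/2}$. No growth condition on the regularizer is required. If no error bound holds, the error after $T$ steps is still $O(T^{-2})$ up to logarithms.
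\end{abstract}

\section{Introduction}
This paper concerns the combined optimization problem
\begin{equation}\label{eq:main}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad Ax=\hat y,\qquad
\hat y=\arg\min_{y\in\Ran(A)} g^*(b-y),
\end{equation}
with $A\in\R^{m\times n}$ and $b\in\R^m$. Throughout, $f:\R^n\to\R$ is $\mu_f$-strongly convex, and $g:\R^m\to\R$ is $\mu_g$-strongly convex with an $L_g$-Lipschitz gradient. Neither function has to be separable, and $f$ may be nonsmooth. The solution is denoted by $\hat x$.

Two choices serve as models. Both use the misfit $g^*=\frac12\|\cdot\|_2^2$. The regularizer
\begin{equation}\label{eq:sparse}
f(x)=\lambda\|x\|_1+\tfrac12\|x\|_2^2
\end{equation}
gives sparse least squares, and $f=\frac12\|\cdot\|_2^2$ gives minimum-norm least squares.

We study methods that keep $O(m+n)$ numbers in working memory and read $A$ a few rows and columns at a time. Fix partitions $\{\I_1,\dots,\I_s\}$ of the rows and $\{\J_1,\dots,\J_t\}$ of the columns into nonzero blocks of size at most $\tau$. A \emph{step} reads at most $\tau$ rows and $\tau$ columns, performs $O(\tau(m+n))$ operations, and evaluates each of $\nabla f^*$ and $\nabla g^*$ at most once. A product with $A$ or $A^\top$ takes
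\[
N=\lceil \min\{m,n\}/\tau\rceil
\]
steps.

\subsection{Background and related work}
\paragraph{Extended methods.}
Zouzias and Freris \cite{ZF} adapted the randomized Kaczmarz method \cite{SV} to inconsistent systems by adding a column iteration. Sch\"opfer, Lorenz, Tondji and Winkler \cite{SLTW} combined this device with Bregman projections \cite{SL} to solve \eqref{eq:main}. Block averaging and adaptive step sizes were developed for the quadratic case in \cite{Nec,DSS,ZHSX}. See \cite{LDY} for a recent general framework.

Our starting point is the adaptive randomized averaging block extended Bregman--Kaczmarz (aRABEBK) method of Dong, Xiao, Yin and Yin \cite{DXYY}, whose iterations take one step each. Its analysis uses two error bounds for Bregman distances,
\begin{equation}\label{eq:eb2}
\gamma\,D_f^{x^*}(x,\hat x)\le\|Ax-\hat y\|_2^2,\qquad
\theta\,D_h^{\nabla h(z)}(z,\hat z)\le\|A^\top z\|_2^2 .
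\end{equation}
Here $h=g-\langle b,\cdot\rangle$ and $\hat z=\nabla g^*(b-\hat y)$. The bounds are required whenever $x^*\in\partial f(x)\cap\Ran(A^\top)$ and $\nabla h(z)\in\Ran(A)$. The first one follows from calmness, linear regularity and linear growth of $\partial f$ \cite[Theorem~3.9]{SLTW}. Put
\[
\beta^{\I}_{\max}=\max_i\frac{\|A_{\I_i,:}\|_2^2}{\|A_{\I_i,:}\|_F^2},\qquad
\beta^{\J}_{\max}=\max_j\frac{\|A_{:,\J_j}\|_2^2}{\|A_{:,\J_j}\|_F^2},
\]
\begin{equation}\label{eq:Kbar}
\bar K_f=\frac{2\beta^{\I}_{\max}\|A\|_F^2}{\mu_f\gamma},\qquad
\bar K_g=\frac{2\beta^{\J}_{\max}\|A\|_F^2}{\mu_g\theta},\qquad
\bar K=\max\{\bar K_f,\bar K_g\}.
\end{equation}
With their free parameters optimized, Theorems~4.2 and~4.3 of \cite{DXYY} give expected convergence factors that approach $1-1/\bar K$.

\paragraph{Acceleration and greedy selection.}
Momentum is one way to improve such a rate. Accelerated coordinate descent \cite{LS,AQRY} was carried over to the consistent Bregman setting, with restarts, by Tondji, Necoara and Lorenz \cite{TNL}. For blocks of comparable norms it replaces $\bar K_f$ by a quantity of order $s+\sqrt{s\bar K_f}$.

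Greedy selection \cite{MS,NSL,BW} is another. It always uses the block with the largest normalized residual, so its rate depends on an error bound in a maximum norm \cite{NSL,KNS}. The resulting constants $K_f\le\bar K_f$ and $K_g\le\bar K_g$ are introduced in Definition~\ref{def:K}. Even for normalized blocks, they can be smaller by a factor of the order of the number of blocks. However, the greedy rule needs the whole residual, which in general costs $N$ steps per iteration. Storing $AA^\top$ does not remove this cost when $\nabla f^*$ is nonlinear. Accelerated greedy coordinate methods are studied in \cite{LFM}, with full gradients, and in \cite{SCJX}, for finite sums.

\paragraph{Matrix games.}
Our main tools come from the literature on matrix games. Sampling one row and one column under multiplicative weights goes back to \cite{GK,CHW}. Carmon, Jin, Sidford and Tian \cite{CJST} added variance reduction by sampling from the difference to an anchor point, together with clipping. Their work is technically the closest to this paper. For a consistent system, $f=\frac12\|\cdot\|_2^2$ and $\tau=1$, restarting their method would give a bound of the kind proved here. The pull towards the anchor in our inner loop follows \cite{CJST} and Alacaoglu and Malitsky \cite{AM}. Restarted variance reduction under a Euclidean error bound appears in \cite{LY}.

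\subsection{Main contributions}
We introduce the \emph{softmax extended Bregman--Kaczmarz} (SEBK) method. Let
\[
K_*=\max\{N,K_f,K_g\}.
\]
\begin{enumerate}
\item SEBK converges linearly in expectation and gains a digit in
\begin{equation}\label{eq:headline}
O\Bigl(\sqrt{NK_*\ln(m+n)}\;\ln(2K_*)\,\ln^2(2K_*/N)\Bigr)
\end{equation}
steps (Theorem~\ref{thm:main}). It does not need to know $K_f$, $K_g$ or $L_g$. If $K_*$ is known, the last logarithmic factor disappears.
\item The theorem holds under the hypotheses of \cite{DXYY}, and linear growth of $\partial f$ can be dropped from them. If calmness and linear regularity are dropped too, the expected error after $T$ steps is $O(T^{-2}\ln^8T)$ (Theorem~\ref{thm:sub}). For comparison, \cite[Theorem~4.2]{SLTW} gives $O(1/T)$ under linear growth.
\item We bound $K_f$ explicitly for sparse least squares (Proposition~\ref{prop:sparse}). We also show that \eqref{eq:headline} is false for aRABEBK itself, so the method has to be changed to reach this rate (Section~\ref{sec:examples}).
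\end{enumerate}
Table~\ref{tab} compares the guarantees, and Remark~\ref{rem:limits} states the limits of the comparison.

\begin{table}[ht]
\centering
\caption{Guaranteed steps per digit, without constants and logarithms. The two middle rows treat the row and column subproblems separately. The accelerated row assumes blocks of comparable norms.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Method & General bound & Examples of Section~\ref{sec:examples}\\
\midrule
aRABEBK \cite{DXYY} & $\bar K_f+\bar K_g$ & $n^2$\\
Greedy, full residuals & $N(K_f+K_g)$ & $n^2$\\
Accelerated, restarted \cite{AQRY,TNL} & $s+t+\sqrt{s\bar K_f}+\sqrt{t\bar K_g}$ & $n^{3/2}$\\
SEBK & $N+\sqrt{N(K_f+K_g)}$ & $n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and collects the convex analysis that we use. Section~\ref{sec:method} recalls aRABEBK and defines SEBK. Section~\ref{sec:analysis} proves the convergence theorems. Section~\ref{sec:examples} separates the two methods on explicit problems, and Section~\ref{sec:conclusion} concludes.

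\section{Preliminaries}\label{sec:prelim}
We write $\Ran(A)$ for the range of $A$, $A^\dagger$ for its pseudoinverse and $\sigma_{\min}(A)$ for its least nonzero singular value. For a vector $v$ divided into blocks $v_1,\dots,v_\ell$, let
\[
\nmax{v}=\max_i\|v_i\|_2,\qquad \nsum{v}=\sum_i\|v_i\|_2 .
\]
These norms are dual to each other. We set $L=\ln(2(m+n))>1$.

\begin{lemma}[{\cite[Theorems 5.8 and 5.26]{Beck}}]\label{lem:smooth}
If $\varphi:\R^q\to\R$ is $\mu$-strongly convex, then $\varphi^*$ has a $1/\mu$-Lipschitz gradient. If a convex function $\psi:\R^q\to\R$ has a $\Lambda$-Lipschitz gradient with respect to a norm $\|\cdot\|$ and its dual $\|\cdot\|_*$, then
\[
\frac1{2\Lambda}\|\nabla\psi(v')-\nabla\psi(v)\|_*^2
\le\psi(v')-\psi(v)-\langle\nabla\psi(v),v'-v\rangle
\le\frac\Lambda2\|v'-v\|^2 .
\]
\end{lemma}

\begin{definition}[Bregman distance]
For a $\mu$-strongly convex $\varphi$ and $u^*\in\partial\varphi(u)$, set
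\[
D_\varphi^{u^*}(u,v)=\varphi(v)-\varphi(u)-\langle u^*,v-u\rangle
=\varphi^*(u^*)-\langle u^*,v\rangle+\varphi(v).
\]
This quantity is at least $\frac\mu2\|u-v\|_2^2$.
\end{definition}

We need a smooth substitute for $R\nmax{\cdot}$. For $R,\kappa>0$ and a vector $r$ with $\ell\le m+n$ blocks, define
\begin{equation}\label{eq:H}
H(r)=R\kappa\ln\sum_{i=1}^{\ell}2\cosh\frac{\|r_i\|_2}{\kappa},\qquad
\pi_i(r)=\frac{\cosh(\|r_i\|_2/\kappa)}{\sum_l\cosh(\|r_l\|_2/\kappa)} .
\end{equation}
Block $i$ of $\nabla H(r)$ equals $R\,\pi_i(r)\tanh(\|r_i\|_2/\kappa)\,r_i/\|r_i\|_2$, and it is zero when $r_i=0$. The hyperbolic cosine of a norm is the potential used by Pinelis \cite{Pin}.

\begin{lemma}\label{lem:H}
The function $H$ is convex and has the following properties.
\begin{enumerate}
\item[(a)] $R\nmax{r}\le H(r)\le R\nmax{r}+R\kappa L$ and $\nsum{\nabla H(r)}\le R$.
\item[(b)] $\nabla H$ is $(R/\kappa)$-Lipschitz with respect to $\nmax{\cdot}$ and its dual.
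\item[(c)] If $\nmax{\zeta}\le\kappa$, then
$H(r+\zeta)\le H(r)+\langle\nabla H(r),\zeta\rangle+\frac R\kappa\sum_i\pi_i(r)\|\zeta_i\|_2^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\ln\sum_i2\cosh a_i$ is convex, and it is nondecreasing in each $a_i\ge0$. Hence $H$ is convex. Part (a) follows from $e^a\le2\cosh a\le2e^a$ for $a\ge0$ and from the formula for $\nabla H$.

The function $\psi(v)=\cosh\|v\|_2$ is smooth. The eigenvalues of its Hessian are $\cosh\|v\|_2$ and $\sinh\|v\|_2/\|v\|_2$, so $\nabla^2\psi\preceq\psi I$. Therefore
\[
\zeta^\top\nabla^2H(r)\zeta\le\frac R\kappa\sum_i\pi_i(r)\|\zeta_i\|_2^2\le\frac R\kappa\nmax{\zeta}^2,
\]
which gives (b).

If $\|v'\|_2\le1$, then $\psi(v+av')\le e^a\psi(v)$ for $a\in[0,1]$. Since $\int_0^1(1-a)e^a\,da<1$, Taylor's formula gives
\[
\psi(v+v')\le\psi(v)+\langle\nabla\psi(v),v'\rangle+\psi(v)\|v'\|_2^2 .
\]
Apply this with $v=r_i/\kappa$ and $v'=\zeta_i/\kappa$, sum over $i$, and use $\ln a\le a-1$. This proves (c).
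\end{proof}

\section{The Proposed Method}\label{sec:method}

\subsection{Review of the aRABEBK method and its two subproblems}
Starting from $y_0=0$ and $x_0^*=0$, the method of \cite{DXYY} maintains $z_k=\nabla g^*(b-y_k)$ and $x_k=\nabla f^*(x_k^*)$. The variable $z_k^*$ of that paper is $b-y_k$. Each iteration draws a column block $\J$ and a row block $\I$, with probabilities proportional to their squared Frobenius norms, and sets
\begin{equation}\label{eq:arabebk}
\begin{aligned}
y_{k+1}&=y_k+\delta_z\frac{\|v\|_2^2}{\|A_{:,\J}v\|_2^2}A_{:,\J}v,
& v&=A_{:,\J}^\top z_k,\\
x^*_{k+1}&=x_k^*+\delta_x\frac{\|v'\|_2^2}{\|A_{\I,:}^\top v'\|_2^2}A_{\I,:}^\top v',
& v'&=(y_{k+1}-Ax_k)_{\I}.
\end{aligned}
\end{equation}
An update with zero residual is skipped. The best bound in \cite{DXYY} corresponds to $\delta_z=\mu_g$ and $\delta_x=\mu_f$.

Both lines of \eqref{eq:arabebk} address a problem of the form
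\begin{equation}\label{eq:sub}
\min_u\ \varphi(u)\quad\text{s.t.}\quad Mu=\hat c,
\end{equation}
where $\varphi$ is finite and $\mu$-strongly convex and $\hat c\in\Ran(M)$. Let $P$ be the diagonal matrix with entries $1/\|A_{\I_i,:}\|_2$ on $\I_i$. Let $Q$ be the diagonal matrix with entries $1/\|A_{:,\J_j}\|_2$ on $\J_j$. The two instances are
\[
(\varphi,M,\hat c)=(h,QA^\top,0)\qquad\text{and}\qquad(\varphi,M,\hat c)=(f,PA,P\hat y).
\]
We call them the \emph{auxiliary} and the \emph{primary} subproblem. In the first one $\nabla h^*(-y)=\nabla g^*(b-y)$, so its dual variable is $-y$. Its solution is $\hat z$, because $A^\top\hat z=0$ and $\nabla h(\hat z)=-\hat y\in\Ran(A)$. In both instances the row blocks $M_i$ of $M$ satisfy
\begin{equation}\label{eq:Mi}
\|M_i\|_2=1,\qquad\|M_i\|_F^2\le\tau .
\end{equation}

Let $\hat u$ solve \eqref{eq:sub}. For $u^*\in\Ran(M^\top)$ and $u=\nabla\varphi^*(u^*)$ we write
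\[
D(u^*)=D_\varphi^{u^*}(u,\hat u),\qquad \res(u^*)=\nmax{Mu-\hat c},
\]
\[
\Delta(u^*)=\min\{\nsum{w}:\ u^*+M^\top w\in\partial\varphi(\hat u)\}.
\]
The minimum exists because the closed set $\partial\varphi(\hat u)$ meets $\Ran(M^\top)$. If $w$ attains it, then $D(u^*)\le\langle-M^\top w,u-\hat u\rangle$. Hence
\begin{equation}\label{eq:DDelta}
D(u^*)\le\Delta(u^*)\,\res(u^*).
\end{equation}

\subsection{The softmax extended Bregman--Kaczmarz method}
In \eqref{eq:arabebk}, columns serve only the auxiliary subproblem and rows serve only the primary one. SEBK uses both in each subproblem. Sampled columns of $M$ update an estimate $r$ of a time average of the residual. The softmax weights $\nabla H(r)$ then steer the choice of row blocks. As in Bregman--Kaczmarz methods, the dual iterate stays in $\Ran(M^\top)$, and $\varphi$ is accessed only through $\nabla\varphi^*$.

Algorithm~\ref{alg:cycle} is one attempt to halve the residual. It receives an approximation $c$ of $\hat c$ and a trial condition number $K\ge N$. The map $\clip$ projects each block of a vector onto the Euclidean ball of radius $\kappa$.

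\begin{algorithm}[ht]
\caption{$\textsc{Cycle}(\varphi,M,c,u_0^*,K)$}\label{alg:cycle}
\begin{algorithmic}[1]
\Require $u_0^*\in\Ran(M^\top)$, $K\ge N$, and the strong convexity constant $\mu$ of $\varphi$
\State $\varrho=\nmax{c-M\nabla\varphi^*(u_0^*)}$; if $\varrho=0$, return $u_0^*$
\State $R=3\mu K\varrho$, \ $\kappa=\dfrac{\varrho}{16L}$, \ $\omega=\dfrac1{24}\sqrt{\dfrac{N}{KL}}$, \ $\eta=\dfrac\omega N$, \ $S=\Bigl\lceil\dfrac2\omega\ln(432K)\Bigr\rceil$
\State define $H$ by \eqref{eq:H} and set $(u^*,r)\gets(u_0^*,0)$
\For{$S$ epochs}
\State $\bar u=\nabla\varphi^*(u^*)$, \ $\bar w=\nabla H(r)$
\State $Y=(1-\omega)\,(u^*,r)+\omega\,(u_0^*+M^\top\bar w,\ c-M\bar u)$
\For{$N$ steps}
\State $(u^*,r)\gets(1-\frac1N)\,(u^*,r)+\frac1N Y$\label{line:pull}
\State $e=\nabla\varphi^*(u^*)-\bar u$, \ $d=\nabla H(r)-\bar w$
\State draw a block $i$ with probability $\|d_i\|_2/\nsum{d}$
\State $u^*\gets u^*+\eta\,\dfrac{\nsum{d}}{\|d_i\|_2}\,M_i^\top d_i$ \Comment{no draw or update if $d=0$}
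\State draw columns $j_1,\dots,j_\tau$ independently, with probabilities $e_j^2/\|e\|_2^2$
\State $X=\dfrac\eta\tau\displaystyle\sum_{l=1}^\tau\frac{\|e\|_2^2}{e_{j_l}}M_{:,j_l}$, \ $r\gets r-\clip(X)$ \Comment{$X=0$ if $e=0$}
\EndFor
\EndFor
\State return $u^*$ if $\nmax{c-M\nabla\varphi^*(u^*)}\le\varrho/2$, and $u_0^*$ otherwise
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sebk} alternates cycles for the two subproblems.

\begin{algorithm}[ht]
\caption{Softmax extended Bregman--Kaczmarz method (SEBK)}\label{alg:sebk}
\begin{algorithmic}[1]
\Require $A$, $b$, $\mu_f$, $\mu_g$, $P$, $Q$, and a fixed sequence $K^{(k)}\ge N$
\State $y_0=0$, \ $x_0^*=0$, \ $z_0=\nabla g^*(b)$, \ $x_0=\nabla f^*(0)$
\For{$k=0,1,2,\dots$}
\State $y_{k+1}=-\textsc{Cycle}(h,QA^\top,0,-y_k,K^{(k)})$, \quad $z_{k+1}=\nabla g^*(b-y_{k+1})$
\State $x^*_{k+1}=\textsc{Cycle}(f,PA,Py_{k+1},x_k^*,K^{(k)})$, \quad $x_{k+1}=\nabla f^*(x^*_{k+1})$
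\EndFor
\end{algorithmic}
\end{algorithm}

A cycle consists of $NS$ inner steps and $2S+2$ matrix--vector products. An outer iteration with parameter $K$ therefore takes at most
\begin{equation}\label{eq:cost}
C(K):=10NS\le490\sqrt{NKL}\,\ln(432K)
\end{equation}
steps.

When no condition number is known, we share the time among the trial values $4^jN$, in the spirit of \cite{LSZ,FQ}. List the pairs of integers $(j,l)$ with $j\ge0$ and $l\ge1$ in increasing order of the key $(j+1)^2\,l\,C(4^jN)$, breaking ties by $j$. The \emph{universal schedule} sets $K^{(k)}=4^jN$ when the $k$-th pair is $(j,l)$.

\section{Convergence Analysis}\label{sec:analysis}
We first define the condition numbers and analyze one cycle. We then treat the auxiliary sequence, and finally the primary sequence.

\subsection{Error bounds in the maximum norm}
Let $y\in\Ran(A)$ and $z=\nabla g^*(b-y)$. Lemma~\ref{lem:smooth}, applied to $h$, gives
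\begin{equation}\label{eq:yD}
\|y-\hat y\|_2^2\le2L_g\,D_h^{-y}(z,\hat z).
\end{equation}
Moreover,
\[
D_h^{-y}(z,\hat z)\le\langle\hat y-y,z-\hat z\rangle\le\|y-\hat y\|_2\,\|A^\top z\|_2/\sigma_{\min}(A).
\]
Together these show that the second bound in \eqref{eq:eb2} always holds with some $\theta>0$.

\begin{definition}[Greedy condition numbers]\label{def:K}
Let $K_g<\infty$ be the least constant such that
\[
D_h^{-y}(z,\hat z)\le\tfrac12\mu_gK_g\nmax{QA^\top z}^2
\]
for all $y\in\Ran(A)$ and $z=\nabla g^*(b-y)$. Put
\[
\Gamma=\|P\|_2\sqrt{L_g\mu_gK_g},\qquad
U_0=\nmax{PAx_0}+48\,\Gamma\nmax{QA^\top z_0}.
\]
Let $K_f\in[0,\infty]$ be the least constant such that
\[
D_f^{x^*}(x,\hat x)\le\tfrac12\mu_fK_f\nmax{P(Ax-\hat y)}^2
\]
whenever $x^*\in\partial f(x)\cap\Ran(A^\top)$ and $\nmax{P(Ax-\hat y)}\le U_0$.
\end{definition}

To explain the name, let $i$ be the block with the largest residual. By Lemma~\ref{lem:smooth}, the greedy update $u^*\mapsto u^*-\mu M_i^\top(Mu-\hat c)_i$ lowers $D$ by at least $\frac\mu2\res^2$. It thus contracts $D$ by the factor $1-1/K$ wherever $D\le\frac12\mu K\res^2$.

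The constant $\Gamma$ links the two subproblems. By \eqref{eq:yD},
\begin{equation}\label{eq:link}
\nmax{P(y-\hat y)}\le\Gamma\,\nmax{QA^\top z}.
\end{equation}

\begin{lemma}\label{lem:compare}
If \eqref{eq:eb2} holds, then $K_f\le\bar K_f$, $K_g\le\bar K_g$ and $\bar K_g\ge\max\{1,\rank(A)/\tau\}$. In particular, $K_*\le2\bar K$ when $A$ has full rank.
\end{lemma}
\begin{proof}
For $v\in\R^m$ we have
\begin{equation}\label{eq:2max}
\|v\|_2^2\le\nmax{Pv}^2\sum_i\|A_{\I_i,:}\|_2^2\le\beta^{\I}_{\max}\|A\|_F^2\,\nmax{Pv}^2 .
\end{equation}
This gives $K_f\le\bar K_f$, and the same argument gives $K_g\le\bar K_g$.

Let $v$ be a unit left singular vector for $\sigma_{\min}(A)$, and let $z$ minimize $h$ subject to $A^\top z=A^\top v$. Then $\nabla h(z)\in\Ran(A)$. The projection of $z-\hat z$ onto $\Ran(A)$ is $v$, so the Bregman distance from $z$ to $\hat z$ is at least $\mu_g/2$. Hence $\theta\le2\sigma_{\min}^2(A)/\mu_g$, and
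\[
\bar K_g\ge\beta^{\J}_{\max}\|A\|_F^2/\sigma_{\min}^2(A).
\]
Finally, $\beta^{\J}_{\max}\ge1/\tau$ and $\beta^{\J}_{\max}\|A\|_F^2\ge\sum_j\|A_{:,\J_j}\|_2^2\ge\|A\|_2^2$. This proves the lower bound on $\bar K_g$. For full rank it gives $N\le2\bar K_g$.
\end{proof}

Recall from \cite{SLTW,DXYY} that $\partial f$ is \emph{calm} at $\hat x$ if there are $c_0,c_1>0$ with $\dist(x^*,\partial f(\hat x))\le c_1\|x-\hat x\|_2$ whenever $x^*\in\partial f(x)$ and $\|x-\hat x\|_2\le c_0$. \emph{Linear regularity} of $\{\partial f(\hat x),\Ran(A^\top)\}$ provides a constant $c_2$ with
\[
\dist\bigl(x^*,\partial f(\hat x)\cap\Ran(A^\top)\bigr)\le c_2\dist(x^*,\partial f(\hat x))\qquad\text{for all }x^*\in\Ran(A^\top).
\]
These two conditions suffice for our purposes.

\begin{lemma}\label{lem:bounded}
For the primary subproblem, $B:=\sup\{\Delta(x^*):\res(x^*)\le U_0\}$ is always finite. If calmness and linear regularity hold, then $K_f<\infty$.
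\end{lemma}
\begin{proof}
If $x^*\in\partial f(x)\cap\Ran(A^\top)$, then $x$ minimizes $f$ on $x+\ker A$. Hence $f(x)\le f(A^\dagger Ax)$. When $Ax$ ranges over a bounded set, so does $x$, because $f$ is continuous and coercive. So does $x^*$, because $\partial f$ is bounded on bounded sets. Equivalence of norms on $\Ran(A^\top)$ gives
\[
\Delta(x^*)\le c_3\dist\bigl(x^*,\partial f(\hat x)\cap\Ran(A^\top)\bigr)
\]
for some $c_3$. Thus $B<\infty$.

Under the two conditions, $\res(x^*)\le U_0$ implies $\Delta(x^*)\le c_4\|x-\hat x\|_2$ with $c_4=\max\{c_1c_2c_3,B/c_0\}$. By \eqref{eq:DDelta}, $D\le c_4\sqrt{2D/\mu_f}\,\res$. Therefore $D\le2c_4^2\res^2/\mu_f$.
\end{proof}

The next lemma is the familiar passage from a Polyak--{\L}ojasiewicz inequality to a distance bound (compare \cite{KNS}). We need a local version in our norms.

\begin{lemma}\label{lem:dist}
Consider \eqref{eq:sub}, and let $K>0$ and $U\in[0,\infty]$. If $D\le\frac12\mu K\res^2$ on the set $\{\res\le U\}$, then $\Delta\le\mu K\res$ on that set.
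\end{lemma}
\begin{proof}
Fix $u^*$ in the set and put $\Psi(w)=D(u^*+M^\top w)$. Then $\Psi$ is differentiable and $\nmax{\nabla\Psi(w)}=\res(u^*+M^\top w)$. For $0<\alpha<(2\mu K)^{-1/2}$, let $w$ minimize the coercive function $\sqrt\Psi+\alpha\nsum{\cdot}$. Then
\[
\sqrt{\Psi(w)}+\alpha\nsum{w}\le\sqrt{\Psi(0)}\le\sqrt{\mu K/2}\,\res(u^*).
\]
If $\Psi(w)>0$, optimality of $w$ gives
\[
\nmax{\nabla\Psi(w)}\le2\alpha\sqrt{\Psi(w)}<\sqrt{2\Psi(w)/(\mu K)}\le\res(u^*)\le U .
\]
This contradicts the hypothesis at $u^*+M^\top w$. So $\Psi(w)=0$, which by Fenchel's equality means $u^*+M^\top w\in\partial\varphi(\hat u)$. Hence $\Delta(u^*)\le\alpha^{-1}\sqrt{\mu K/2}\,\res(u^*)$. Let $\alpha$ increase to $(2\mu K)^{-1/2}$.
\end{proof}

\subsection{Analysis of one cycle}

\begin{proposition}\label{prop:cycle}
The output of Algorithm~\ref{alg:cycle} lies in $\Ran(M^\top)$. Suppose that
\[
\nmax{c-\hat c}\le\varrho/24\qquad\text{and}\qquad\Delta(u_0^*)\le\tfrac32\mu K\varrho .
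\]
Then, with probability at least $3/4$, the output $u^*$ satisfies $\nmax{c-M\nabla\varphi^*(u^*)}\le\varrho/2$.
\end{proposition}
\begin{proof}
Every update of $u^*$ is a linear combination of vectors in $\Ran(M^\top)$, which proves the first claim. For the second claim we may assume $\varrho>0$.

\emph{Step 1: a penalized problem whose solution has a small residual.}
Let $\tilde\varphi=\varphi-\langle u_0^*,\cdot\rangle$. Let $u_\circ$ minimize the strongly convex function
\begin{equation}\label{eq:pen}
u\mapsto\tilde\varphi(u)+H(c-Mu),
\end{equation}
and put
\[
r_\circ=c-Mu_\circ,\qquad w_\circ=\nabla H(r_\circ),\qquad u_\circ^*=u_0^*+M^\top w_\circ .
\]
Optimality gives $u_\circ^*\in\partial\varphi(u_\circ)$.

By hypothesis there is $\hat w$ with $\nsum{\hat w}\le R/2$ and $M^\top\hat w\in\partial\tilde\varphi(\hat u)$. Therefore
\[
\tilde\varphi(u_\circ)\ge\tilde\varphi(\hat u)+\langle\hat w,Mu_\circ-\hat c\rangle
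\ge\tilde\varphi(\hat u)-\frac R2\Bigl(\nmax{r_\circ}+\frac\varrho{24}\Bigr).
\]
Comparing the values of \eqref{eq:pen} at $u_\circ$ and $\hat u$, and using Lemma~\ref{lem:H}(a), we also have
\[
\tilde\varphi(u_\circ)+R\nmax{r_\circ}\le\tilde\varphi(\hat u)+\frac{R\varrho}{24}+R\kappa L .
\]
The two inequalities give
\begin{equation}\label{eq:rcirc}
\nmax{r_\circ}\le\varrho/8+2\kappa L=\varrho/4 .
\end{equation}

\emph{Step 2: a Lyapunov function.}
For a state $Z=(u^*,r)$ let $\Phi(Z)=\varphi^*(u^*)+H(r)$. For $p=(u,w)$ let
\[
F(p)=(u_0^*+M^\top w,\ c-Mu).
\]
Put $Z_\circ=(u_\circ^*,r_\circ)$ and $p_\circ=(u_\circ,w_\circ)$. Then $p_\circ=\nabla\Phi(Z_\circ)$ and $F(p_\circ)=Z_\circ$. The linear part of $F$ is skew-symmetric, so
\begin{equation}\label{eq:skew}
\langle p-p_\circ,F(p)-Z_\circ\rangle=0\qquad\text{for all }p .
\end{equation}
Define the convex function
\[
V(Z)=\Phi(Z)-\Phi(Z_\circ)-\langle p_\circ,Z-Z_\circ\rangle .
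\]
Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:Vlow}
V(Z)\ge\tfrac\mu2\|\nabla\varphi^*(u^*)-u_\circ\|_2^2 .
\end{equation}

Consider the initial state $Z_0=(u_0^*,0)$, and let $u_0=\nabla\varphi^*(u_0^*)$. By Fenchel's equality,
\[
V(Z_0)=\bigl[\tilde\varphi(u_\circ)-\tilde\varphi(u_0)\bigr]
+\bigl[H(0)-H(r_\circ)+\langle w_\circ,r_\circ\rangle\bigr].
\]
Since $u_\circ$ minimizes \eqref{eq:pen} and $H\ge0$, the first bracket is at most $H(c-Mu_0)\le R\varrho+R\kappa L$. Since $\langle w_\circ,r_\circ\rangle\le R\nmax{r_\circ}\le H(r_\circ)$, the second is at most $R\kappa L$. Thus
\begin{equation}\label{eq:V0}
V(Z_0)\le\tfrac98R\varrho=\tfrac{27}8\mu K\varrho^2 .
\end{equation}

\emph{Step 3: the deterministic part of an inner step.}
Let $\bar Z$ be the state at the start of the current epoch, and let $\bar p=\nabla\Phi(\bar Z)=(\bar u,\bar w)$. Line~\ref{line:pull} maps the current state $Z$ to
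\[
Z'=\Bigl(1-\frac1N\Bigr)Z+\frac{1-\omega}N\,\bar Z+\eta F(\bar p).
\]
Write $p=(u,w)=\nabla\Phi(Z')$, so that $p-\bar p=(e,d)$. Put
\[
G=\nabla V(Z')=p-p_\circ,\qquad
\Theta=\frac\mu2\|e\|_2^2+\frac\kappa{2R}\nsum{d}^2 .
\]
We have the three inequalities
\begin{align*}
V(Z')&\le V(Z)+\langle G,Z'-Z\rangle,\\
V(Z')&\le V(\bar Z)+\langle G,Z'-\bar Z\rangle-\Theta,\\
V(Z')&\le\langle G,Z'-Z_\circ\rangle=\langle G,Z'-F(p)\rangle .
\end{align*}
The first is convexity. The second follows from Lemmas~\ref{lem:smooth} and~\ref{lem:H}(b). The third uses convexity, $V(Z_\circ)=0$ and \eqref{eq:skew}. Add them with the weights $1-1/N$, $(1-\omega)/N$ and $\eta$, which sum to one. This yields
\begin{equation}\label{eq:det}
V(Z')\le\Bigl(1-\frac1N\Bigr)V(Z)+\frac{1-\omega}N\bigl(V(\bar Z)-\Theta\bigr)
-\eta\langle G,F(p)-F(\bar p)\rangle .
\end{equation}

\emph{Step 4: the random part of an inner step.}
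Expectations in this step are conditional on everything before the current draws. The new state is $Z^+=Z'+(\xi,\zeta)$, where $\xi$ is the row update and $\zeta=-\clip(X)$. By construction and \eqref{eq:Mi},
\[
\E\,\xi=\eta M^\top d,\qquad\|\xi\|_2\le\eta\nsum{d},\qquad\E X=\eta Me .
\]
The vector $X$ is an average of $\tau$ independent terms, so each of its blocks satisfies
\[
\E\|X_i\|_2^2\le\eta^2\Bigl(\|M_ie\|_2^2+\frac1\tau\|M_i\|_F^2\|e\|_2^2\Bigr)\le2\eta^2\|e\|_2^2 .
\]
Clipping moves $X_i$ by $\max\{\|X_i\|_2-\kappa,0\}\le\|X_i\|_2^2/(4\kappa)$. Hence
\[
\nmax{\E\,\zeta+\eta Me}\le\eta^2\|e\|_2^2/(2\kappa).
\]
Since $\nsum{w-w_\circ}\le2R$ and $F(p)-F(\bar p)=(M^\top d,-Me)$, we obtain
\[
\E\langle G,(\xi,\zeta)\rangle\le\eta\langle G,F(p)-F(\bar p)\rangle+\frac R\kappa\eta^2\|e\|_2^2 .
\]
Now apply Lemma~\ref{lem:smooth} to $\varphi^*$ and Lemma~\ref{lem:H}(c) to $H$. The weights $\pi_i$ are determined before the draws and sum to one. Also $\|\zeta_i\|_2\le\min\{\kappa,\|X_i\|_2\}$. Therefore
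\begin{equation}\label{eq:rand}
\E V(Z^+)\le V(Z')+\eta\langle G,F(p)-F(\bar p)\rangle
+\frac{\eta^2}{2\mu}\nsum{d}^2+\frac{3R\eta^2}\kappa\|e\|_2^2 .
\end{equation}
We have $R/(\mu\kappa)=48KL$ and $\eta^2=1/(576NKL)$. So the last two terms of \eqref{eq:rand} add up to at most
\[
\frac{6R\eta^2}{\mu\kappa}\,\Theta=\frac{\Theta}{2N}\le\frac{1-\omega}N\,\Theta .
\]
Adding \eqref{eq:det} and \eqref{eq:rand} gives
\begin{equation}\label{eq:inner}
\E V(Z^+)\le\Bigl(1-\frac1N\Bigr)V(Z)+\frac{1-\omega}N\,V(\bar Z).
\end{equation}

\emph{Step 5: conclusion.}
An epoch starts at $Z=\bar Z$. By \eqref{eq:inner}, the conditional expectation of $V$ at its end is at most
\[
\bigl(1-\omega+\omega(1-1/N)^N\bigr)V(\bar Z)\le(1-\omega/2)\,V(\bar Z).
\]
After $S$ epochs, \eqref{eq:V0} gives
\[
\E V\le\exp(-\omega S/2)\,V(Z_0)\le\mu\varrho^2/128 .
\]
By \eqref{eq:Vlow} and Markov's inequality, the final point $u=\nabla\varphi^*(u^*)$ satisfies $\|u-u_\circ\|_2\le\varrho/4$ with probability at least $3/4$. On that event, \eqref{eq:Mi} and \eqref{eq:rcirc} give $\nmax{c-Mu}\le\varrho/2$, and the point is accepted.
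\end{proof}

\subsection{The auxiliary and the primary sequence}
For Algorithm~\ref{alg:sebk} define
\[
a_k=\nmax{QA^\top z_k},\qquad\rho_k=\nmax{P(y_k-Ax_k)},\qquad U_k=\rho_k+48\,\Gamma a_k .
\]
For $k=0$ this agrees with Definition~\ref{def:K}. Let $\nu_k(K)$ be the number of indices $l<k$ with $K^{(l)}\ge K$.

\begin{theorem}\label{thm:aux}
In every outer iteration, either $y_{k+1}=y_k$ or $a_{k+1}\le a_k/2$. If $K^{(k)}\ge K_g$, then $a_{k+1}\le a_k/2$ with conditional probability at least $3/4$. Consequently,
\[
\E\|y_k-\hat y\|_2^2\le L_g\mu_gK_g\,a_0^2\,(7/16)^{\nu_k(K_g)} .
\]
\end{theorem}
\begin{proof}
The first claim is the acceptance test of Algorithm~\ref{alg:cycle}. The auxiliary cycle has $c=\hat c=0$ and $\varrho=a_k$. If $K^{(k)}\ge K_g$, Lemma~\ref{lem:dist} gives $\Delta(-y_k)\le\mu_gK^{(k)}a_k$, so Proposition~\ref{prop:cycle} applies. The conditional expectation of $a_{k+1}^2$ is then at most $(\frac14+\frac34\cdot\frac14)a_k^2$. In the other iterations $a_{k+1}\le a_k$. It remains to use \eqref{eq:yD} and the definition of $K_g$.
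\end{proof}

The primary cycle works with $y_{k+1}$, although the error bound is known only at $\hat y$. The next lemma deals with this mismatch.

\begin{lemma}\label{lem:outer}
On every sample path, $\res(x_k^*)\le U_k$ and $U_{k+1}\le U_k$. Let $K\ge\max\{N,K_g\}$ and $\epsilon\ge0$, and suppose that the primary subproblem satisfies
\begin{equation}\label{eq:hyp}
\Delta(x^*)\le\mu_fK\max\{\res(x^*),\epsilon\}\qquad\text{whenever }\res(x^*)\le U_0 .
\end{equation}
Then
\[
\E\bigl[U_k^2\,\mathbf 1_{\{U_k>4\epsilon\}}\bigr]\le(4/5)^{\nu_k(K)}\,U_0^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:link}, $\res(x_k^*)\le\rho_k+\Gamma a_k\le U_k$.

Let $\varrho=\nmax{P(y_{k+1}-Ax_k)}$ be the initial residual of the primary cycle. If $y_{k+1}\ne y_k$, then $a_{k+1}\le a_k/2$, and \eqref{eq:link} gives
\[
\nmax{P(y_{k+1}-y_k)}\le\Gamma(a_k+a_{k+1})\le3\Gamma(a_k-a_{k+1}).
\]
So in all cases
\begin{equation}\label{eq:rho}
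\rho_{k+1}\le\varrho\le\rho_k+3\Gamma(a_k-a_{k+1}),
\end{equation}
and therefore $U_{k+1}\le U_k$.

Suppose that $K^{(k)}\ge K$ and $U_k>4\epsilon$. By Theorem~\ref{thm:aux}, $a_{k+1}\le a_k/2$ with conditional probability at least $3/4$. Fix such an outcome of the auxiliary cycle. There are three cases.
\begin{enumerate}
\item If $\varrho<24\Gamma a_{k+1}$, then $U_{k+1}\le72\Gamma a_{k+1}\le36\Gamma a_k\le\frac34U_k$.
\item If $\varrho<\epsilon$, then $U_{k+1}\le\epsilon+24\Gamma a_k\le\frac34U_k$.
\item Otherwise $\varrho\ge\epsilon$, and \eqref{eq:link} gives $\nmax{P(y_{k+1}-\hat y)}\le\varrho/24$. Hence $\res(x_k^*)\le\frac{25}{24}\varrho$. Since also $\res(x_k^*)\le U_0$, \eqref{eq:hyp} gives $\Delta(x_k^*)\le\frac32\mu_fK^{(k)}\varrho$. By Proposition~\ref{prop:cycle}, $\rho_{k+1}\le\varrho/2$ with conditional probability at least $3/4$. In that event, \eqref{eq:rho} yields
\[
U_{k+1}\le\tfrac12\rho_k+\tfrac32\Gamma a_k+24\Gamma a_k\le\tfrac34U_k .
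\]
\end{enumerate}
Thus $U_{k+1}\le\frac34U_k$ with conditional probability at least $9/16>1/2$. The conditional expectation of $U_{k+1}^2$ is then at most $(\frac12+\frac9{32})U_k^2\le\frac45U_k^2$. The sequence $U_k^2\mathbf 1_{\{U_k>4\epsilon\}}$ never increases, so the claim follows by induction.
\end{proof}

We can now prove the main result. Let $k(T)$ be the number of outer iterations completed within $T$ steps when iteration $k$ is charged $C(K^{(k)})$ steps. This number is deterministic.

\begin{theorem}\label{thm:main}
Assume that $K_f<\infty$. This holds, in particular, if $\partial f$ is calm at $\hat x$ and $\{\partial f(\hat x),\Ran(A^\top)\}$ is linearly regular. Let $K_*=\max\{N,K_f,K_g\}$. Then SEBK with the universal schedule satisfies, for every $T\ge0$ and $k=k(T)$,
\begin{equation}\label{eq:rate}
\frac{\mu_f}2\,\E\|x_k-\hat x\|_2^2\le\E\,D_f^{x_k^*}(x_k,\hat x)\le\mu_fK_fU_0^2\,\exp(-T/W),
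\end{equation}
where
\[
W=O\Bigl(\sqrt{NK_*L}\,\ln(2K_*)\,\ln^2(2K_*/N)\Bigr).
\]
With a constant schedule $K^{(k)}=K\ge K_*$, the bound \eqref{eq:rate} holds with $W=5C(K)=O(\sqrt{NKL}\ln(2K))$. The implied constants are absolute.
\end{theorem}
\begin{proof}
The sufficient condition for $K_f<\infty$ is Lemma~\ref{lem:bounded}. By Lemma~\ref{lem:dist}, \eqref{eq:hyp} holds with $K=K_*$ and $\epsilon=0$. Lemma~\ref{lem:outer} and the definition of $K_f$ then give
\begin{equation}\label{eq:nu}
\E\,D_f^{x_k^*}(x_k,\hat x)\le\tfrac12\mu_fK_f\,\E U_k^2\le\tfrac12\mu_fK_fU_0^2\,(4/5)^{\nu_k(K_*)} .
\end{equation}
For the constant schedule, $\nu_{k(T)}(K_*)\ge T/C(K)-1$. Since $\ln(5/4)>1/5$, this gives \eqref{eq:rate} with $W=5C(K)$.

For the universal schedule, the pairs with key at most $T/2$ form an initial segment of the list. Their total cost is at most $\frac T2\sum_{j\ge0}(j+1)^{-2}\le T$. Hence, for every $j\ge0$,
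\begin{equation}\label{eq:share}
\nu_{k(T)}(4^jN)\ge\frac{T}{2(j+1)^2\,C(4^jN)}-1 .
\end{equation}
Take $j=\lceil\log_4(K_*/N)\rceil$, so that $K_*\le4^jN<4K_*$. Then \eqref{eq:nu} gives \eqref{eq:rate} with $W=10(j+1)^2C(4^jN)$. The stated order follows from \eqref{eq:cost}.
\end{proof}

\begin{remark}
Let $A$ have full rank and assume the hypotheses of \cite[Theorems~4.2 and~4.3]{DXYY}. Up to logarithms, the bound on the steps per digit improves by the factor
\[
\frac{\bar K}{\sqrt{NK_*}}=\sqrt{\frac{\bar K}{N}}\cdot\sqrt{\frac{\bar K}{K_*}} .
\]
By Lemma~\ref{lem:compare}, each of the two factors is at least $1/\sqrt2$. The first is the kind of gain that momentum provides. The second comes from the maximum norm and has no counterpart in the accelerated bounds of \cite{AQRY,TNL}. A maximum dominates every average, so $K_f$ and $K_g$ are also no larger than the constants obtained by averaging the squared normalized block residuals under any fixed sampling distribution. This includes distributions tuned to the unknown solution.
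\end{remark}

\begin{remark}[Limits of the comparison]\label{rem:limits}
\leavevmode
\begin{enumerate}
\item If $\bar K$ is within logarithmic factors of $N$, there is no gain. If the rank of $A$ is much smaller than $\min\{m,n\}$, then $\bar K$ can even be much smaller than $N$. The proofs, however, hold for any positive integer $N$ such that products with $A$ and $A^\top$ take $O(N)$ steps. If the inverse of a nonsingular submatrix $A_{I,J}$ of order $\rank(A)$ has been computed and stored, the identity $A=A_{:,J}A_{I,J}^{-1}A_{I,:}$ allows $N=\lceil\rank(A)/\tau\rceil$. Then $K_*\le2\bar K$ for every matrix.
\item SEBK uses the spectral norms of the blocks, which aRABEBK avoids. They are computed once and are not counted in $T$. For $\tau=1$ they are the row and column norms, which aRABEBK also needs.
\item Accelerated coordinate descent with nonuniform sampling \cite{AQRY} can have the better bound when the block norms are very uneven. Its iterations read only rows or only columns, which is also cheaper when $m$ and $n$ are far apart.
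\end{enumerate}
\end{remark}

The same algorithm converges when no error bound is available.

\begin{theorem}\label{thm:sub}
For every strongly convex $f:\R^n\to\R$, SEBK with the universal schedule satisfies, for $k=k(T)$,
\[
\E\,D_f^{x_k^*}(x_k,\hat x)=O\bigl(T^{-2}\ln^8T\bigr)\qquad(T\to\infty).
\]
The implied constant depends on the problem.
\end{theorem}
\begin{proof}
Let $K\ge\max\{N,K_g\}$. By Lemma~\ref{lem:bounded}, \eqref{eq:hyp} holds with $\epsilon=B/(\mu_fK)$. From \eqref{eq:DDelta}, Lemma~\ref{lem:outer} and the Cauchy--Schwarz inequality,
\[
\E\,D_f^{x_k^*}(x_k,\hat x)\le B\,\E U_k\le\frac{4B^2}{\mu_fK}+BU_0\,(4/5)^{\nu_k(K)/2}.
\]
For a fixed problem, \eqref{eq:cost} gives $(j+1)^2C(4^jN)=O(2^j(j+1)^3)$. Let $j$ be the largest integer with $2^j\le\alpha T/\ln^4T$, and put $K=4^jN$. If the constant $\alpha>0$ is small enough, then for all large $T$ we have $K\ge\max\{N,K_g\}$ and, by \eqref{eq:share}, $\nu_{k(T)}(K)\ge20\ln T$. The first term above is then $O(T^{-2}\ln^8T)$, and the second is $O(T^{-2})$.
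\end{proof}

We close this section with an explicit estimate for the regularizer \eqref{eq:sparse}. For $q\in\{2,\infty\}$ let
\[
\chi_q=\sup\Bigl\{\frac{\|v\|_q}{\nmax{PA_{:,J}v}}:\ J\subseteq\{1,\dots,n\},\ 0\ne v\in\Ran(A_{:,J}^\top)\Bigr\}.
\]
By \eqref{eq:2max}, $\chi_2^2\le\beta^{\I}_{\max}\|A\|_F^2/\tilde\sigma_{\min}^2(A)$, where $\tilde\sigma_{\min}(A)=\min\{\sigma_{\min}(A_{:,J}):A_{:,J}\ne0\}$ is the quantity used in \cite{SL,DXYY}.

\begin{proposition}\label{prop:sparse}
Let $f$ be given by \eqref{eq:sparse}. Suppose that $\hat x$ has $n_0\ge1$ nonzero entries, the smallest of modulus $|\hat x|_{\min}$. Then
\[
K_f\le\chi_2^2+\frac{4\lambda}{|\hat x|_{\min}}\,\min\{\chi_2^2,\ n_0\chi_\infty^2\}.
\]
\end{proposition}
\begin{proof}
For $y\in\Ran(A)$ let $x(y)$ minimize $f$ subject to $Ax=y$. Take $x=x(y)$ and $x'=x(y')$, with subgradients $x^*,x'^*\in\Ran(A^\top)$. Strong convexity gives $\|x-x'\|_2^2\le\langle x^*-x'^*,A^\dagger(y-y')\rangle$. These subgradients are locally bounded, as in the proof of Lemma~\ref{lem:bounded}. So $x(\cdot)$ is continuous.

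Suppose that $x$ and $x'$ have the same sign vector, with support $J$. Convex combinations of $(x,x^*)$ and $(x',x'^*)$ then satisfy the optimality conditions as well. Hence the set of $y$ with a given sign vector is convex. Moreover, $(x-x')_J=(x^*-x'^*)_J\in\Ran(A_{:,J}^\top)$, so $\|x-x'\|_q\le\chi_q\nmax{P(y-y')}$. The sign vectors divide the segment from $\hat y$ to $y$ into finitely many intervals. Summing over them and using continuity, we get
\begin{equation}\label{eq:lip}
\|x(y)-\hat x\|_q\le\chi_q\nmax{P(y-\hat y)}.
\end{equation}

Now let $x^*=x+\lambda v\in\partial f(x)\cap\Ran(A^\top)$, where $v$ is a subgradient of $\|\cdot\|_1$ at $x$. Then $x=x(Ax)$ and
\[
D_f^{x^*}(x,\hat x)=\tfrac12\|x-\hat x\|_2^2+\lambda\sum_{j:\,\hat x_j\ne0}(|\hat x_j|-v_j\hat x_j).
\]
A summand vanishes if $x_j\hat x_j>0$. Otherwise $|x_j-\hat x_j|\ge|\hat x_j|$, and the summand is at most $2|\hat x_j|\le2(x_j-\hat x_j)^2/|\hat x|_{\min}$. The claim follows from \eqref{eq:lip}.
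\end{proof}

\section{Examples}\label{sec:examples}
We give one example for each model problem. In both, $m=n\ge3$, $g^*=\frac12\|\cdot\|_2^2$ and $\tau=1$, so $N=n$. We will check that $K_*=O(n)$ and $\bar K=\Omega(n^2)$. Since $x_0=0$, $\|b\|_2=O(1)$ and $\|P\|_2=O(1)$, we also have $U_0=O(\sqrt n)$. By Theorem~\ref{thm:main}, SEBK with the universal schedule reaches $\E\|x_k-\hat x\|_2^2\le\varepsilon<1$ within
\[
O\bigl(n\ln^{3/2}n\,\ln(n/\varepsilon)\bigr)
\]
steps. We compare this with the actual behaviour of \eqref{eq:arabebk} for $\delta_z=\delta_x=1$, the values recommended in \cite{DXYY}.

\subsection{Minimum-norm least squares}
Let $f=\frac12\|\cdot\|_2^2$. Choose $\phi\in(0,\pi/4)$ with $\sin2\phi=1-1/n$, and put
\[
A=\begin{pmatrix}A_0&0\\0&I_{n-2}\end{pmatrix},\qquad
A_0=\begin{pmatrix}\cos\phi&\sin\phi\\\sin\phi&\cos\phi\end{pmatrix}.
\]
The matrix $A$ is symmetric, its rows have unit length, and $\sigma_{\min}^2(A)=1/n$. Hence the best constants in \eqref{eq:Kbar} are $\bar K_f=\bar K_g=n^2$. On the other hand, every $v$ satisfies
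\[
\|v\|_2^2\le n\bigl((Av)_1^2+(Av)_2^2\bigr)+\sum_{i\ge3}(Av)_i^2\le3n\|Av\|_\infty^2 .
\]
Thus $K_f,K_g\le3n$.

Let $\hat x$ be a unit singular vector for $\sigma_{\min}(A)$, and let $b=A\hat x$. With single rows and columns, the iteration \eqref{eq:arabebk} is affine. Taking expectations gives $\E z_k=(1-n^{-2})^kb$ and $\E(\hat x-x_k)=c_k\hat x$, where $c_0=1$ and
\[
c_{k+1}=(1-n^{-2})\,c_k+n^{-2}(1-n^{-2})^{k+1}.
\]
By Jensen's inequality, aRABEBK satisfies
\[
\E\|x_k-\hat x\|_2^2\ge(1-n^{-2})^{2k}\qquad\text{for all }k .
\]
It therefore needs $\Omega(n^2)$ steps per digit, even asymptotically.

\subsection{Sparse least squares}
Let $f$ be given by \eqref{eq:sparse} with $\lambda=n$. Let $A=I+E$, where $E$ is any matrix, possibly dense, whose absolute row and column sums are at most $1/2$. Let $\hat x$ be the first coordinate vector and $b=A\hat x$.

The singular values, row norms and column norms of $A$ all lie in $[1/2,3/2]$. Also $\|Av\|_\infty\ge\frac12\|v\|_\infty$, and the same holds for $A^\top$. Hence $\chi_\infty\le3$, $\chi_2^2\le9n$ and $K_g\le9n$. Proposition~\ref{prop:sparse} gives $K_f\le45n$.

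At $x=0$ with $x^*=-\lambda\hat x$, the Bregman distance exceeds $2n$ and the squared residual is at most $9/4$. Since $\|A\|_F^2\ge n/4$, it follows that $\bar K_f\ge4n^2/9$.

For $E=0$, no block size helps aRABEBK. Let it use blocks of any common size $\tau'$. Then $y_k\in\{0,\hat x\}$, and only the first coordinate of $x_k^*$ ever changes. While $x_k=0$, each visit to the block containing the first row raises that coordinate by $0$ or $1$. So $x_k=0$ until this block has been visited more than $n$ times. The expected number of visits in $k$ iterations is $k\tau'/n$. By Markov's inequality,
\[
\E\|x_k-\hat x\|_2^2\ge\tfrac12\qquad\text{whenever }k\tau'\le n^2/2 .
\]
Thus aRABEBK must read $\Omega(n^2)$ rows to reach even constant accuracy.

\section{Conclusion}\label{sec:conclusion}
An extended Bregman--Kaczmarz method already reads both rows and columns at every step. We have shown that this access is enough to replace the averaged condition number of \cite{DXYY} by the greedy one, and to accelerate the resulting rate. The result covers nonsmooth regularizers, smooth strongly convex misfits and arbitrary partitions, and it needs no knowledge of the error bound constants.

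The results are theoretical. We have not optimized the constants or logarithms, and we report no numerical experiments. We also do not know whether $\sqrt{NK_*}$ is the optimal order for methods with $O(m+n)$ working memory.

\end{document}
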